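# LODESTAR: Exact Posterior Sampling in Nearly Linear Time for the Spatial Autoregression Model with Symmetric Neighborhoods

Claude

*Autonomous unpublished manuscript*

**Abstract**

The likelihood of the spatial autoregression (SAR) model contains the determinant of a large matrix, which has been the main obstacle to exact inference on large datasets. We show that exact Bayesian inference does not need this determinant. Our **LO**g-**DE**terminant-free **S**ampling **T**echnique for **A**uto**R**egression (LODESTAR) returns independent draws whose distribution is exactly the posterior. It applies to every symmetric neighborhood relation, with a uniform prior on the autocorrelation parameter and a diffuse or conjugate prior on the other parameters. In real arithmetic, with a fixed number of regressors, the expected time per draw is nearly linear in the size of the neighborhood graph. The data enter this bound only through the logarithm of a condition number. No separator, spectral gap or large-sample assumption is used. The same method maximizes the log-likelihood to within any fixed additive error in nearly linear time, and gives exact posterior draws for Markov random fields with a fixed number of parameters and an exact simulator. The results are analytical, and the constants we prove are very large.

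**Index Terms:** Spatial Autoregression Model, Exact Sampling, Doubly Intractable Distributions, Coupling from the Past, Maximum Likelihood.

## I. Introduction

Given observations at $n$ sites and a neighborhood relation among the sites, SAR estimation asks how strongly each response depends on its neighbors and on the explanatory variables. The log-likelihood has a sum-of-squared-errors (SSE) term, which is cheap, and the log-determinant of an $n\times n$ matrix, which is expensive.

Celik, Kazar, Shekhar, Boley and Lilja [2] showed that this likelihood has a single peak. Their NORTHSTAR algorithm uses that fact to evaluate fewer determinants. Each remaining evaluation is still a matrix factorization, so the cost of their exact solution grows much faster than the data.

We use the shape of the likelihood to remove the large determinant altogether. Two sparse linear solves produce a random convex function that stands in for the negative log-posterior. A Markov chain driven by these functions preserves the true posterior. Convexity then lets us certify, from a constant number of function values, that a stretch of the chain sends *every* starting point to the same place. This certificate turns the chain into an exact sampler.

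### A. An Illustrative Application Domain

In the remote-sensing study of [2], each pixel of a satellite scene is a site, and one fit with $10^6$ sites took 45 hours. An analyst who also wants uncertainty intervals for the parameters or predictions needs more than a point estimate. Independent posterior draws provide these intervals, with no burn-in to diagnose and no approximation bias.

### B. Problem Statement

We allow $p$ neighborhood matrices. The model of [2] is the case $p=1$.

**Given:**

- A response $\mathbf y\in\mathbb R^n$ and an $n\times k$ matrix $\mathbf X$, with $n\ge 4(k+p+1)$.
- Neighborhood matrices $\mathbf W_1,\dots,\mathbf W_p$ and the model

$$\mathbf y=\sum_{i=1}^p\rho_i\mathbf W_i\mathbf y+\mathbf X\beta+\epsilon,\qquad \epsilon\sim\mathcal N(0,\sigma^2\mathbf I).\tag{1}$$

**Find:** $N$ independent draws of $(\rho,\beta,\sigma)$, each distributed exactly as the posterior.

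**Objective:** Small expected running time on every input.

**Constraints:**

- $\mathbf W_i=\mathbf D^{-1}\mathbf C_i$ for one positive diagonal matrix $\mathbf D$. Each $\mathbf C_i$ is symmetric and nonnegative with zero diagonal, and the row sums of $\mathbf W_i$ are at most 1. For $p=1$ this includes the row-normalized matrix of any undirected weighted graph.
- The vectors $\mathbf y,\mathbf W_1\mathbf y,\dots,\mathbf W_p\mathbf y$ and the columns of $\mathbf X$ are linearly independent. The data need not come from (1).
- The prior of $\rho$ is uniform on $\{\rho_i>0,\ \sum_i\rho_i<1\}$.
- Independently, $(\beta,\sigma)$ has either the *diffuse* prior $d\beta\,d\sigma/\sigma$ or the *conjugate* prior. In the latter, $\beta\mid\sigma\sim\mathcal N(\beta_0,\sigma^2\Sigma_0)$ and $\sigma^2$ is inverse gamma with shape $0<a_0\le n/2$ and scale $b_0>0$.
- The number $p$ is fixed, and constants in $O(\cdot)$ may depend on it.
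- Real arithmetic, comparisons, elementary functions, and uniform or normal random numbers have unit cost.

**Table I. Notation**

| Symbol | Meaning |
|---|---|
| $m$ | $n$ plus the number of nonzero entries of all the $\mathbf W_i$ |
| $d$ | Dimension of the sampled parameter, equal to $p+1$ for SAR |
| $\mathbf Q$ | The $d\times d$ matrix of the SSE term in (2) |
| $\chi$ | Condition number of $\mathbf Q$ |
| $L$ | $\ln(n\chi)$ |
| $\lvert u\rvert$, $\lVert u\rVert$ | Euclidean norm and $\ell_1$ norm |

### C. Related Work

*Exact determinant methods* compute all eigenvalues [18] or factor a sparse matrix [19], [2]. The standard Bayesian treatment tabulates exact or approximate log-determinants and then runs a Markov chain [9]. Nested dissection factors planar problems in $O(n^{3/2})$ operations [11], but general sparse graphs have no small separators.

*Approximate determinant methods*, such as Monte Carlo trace estimation [1], change the target distribution. Even a constant-factor estimate is costly. For Laplacian determinants of general graphs, the best published bound known to us is $m+n^{3/2}$ up to logarithmic factors [10], which builds on [5].

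*Determinant-free Markov chains* use auxiliary variables [14], [16], [6] or randomly truncated series [13]. They are exact only in the limit of a long run. Convergence of the exchange algorithm of [16] is studied in [23]. We know of no earlier exact sampler for the SAR posterior with a nearly linear bound on general graphs.

We use several known tools:

- the exchange step [16] and coupling from the past [21];
- the shallow-cut ellipsoid method [7];
- Gaussian sampling by linear solves [20], [3], together with a fast solver [22];
- Olsen's change of variables [17], applied to SAR in [12]. The resulting concavity is a form of the single-peak property in [2], [8].

The closest exact samplers are those for independence Metropolis chains [15], [4]. They evaluate the ratio of target to proposal and need a bound on it, which here would require the determinant. Our convexity certificate replaces both requirements.

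### D. Contributions

1. Under the constraints of Section I-B, $N$ exact posterior draws need $O(N+L\ln L)$ sparse linear systems in expectation. Each costs nearly linear time, although the solver is iterative and the output is exact (Theorem 4.2). No determinant of order above $2(k+p+1)$ is formed.
2. For the same models, the log-likelihood can be maximized to additive error $\varepsilon$, with high probability, in time $nk^2+m/\varepsilon$ up to logarithmic factors (Theorem 4.3).
3. The sampler applies to a general class of distributions in fixed dimension, which we call convex mixtures (Theorem 4.1). For Markov random fields with an exact simulator and a uniform prior on a polytope, each posterior draw costs $O(1)$ simulations after a short set-up (Corollary 4.1).

### E. Outline of the Paper and Scope

Section II gives the basic concepts, Section III the algorithm, and Section IV the analysis. Section V concludes. We do not treat asymmetric neighborhood relations, and we report no experiments.

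## II. Basic Concepts: The SAR Posterior and Convex Mixtures

Put $\theta=(\theta_0,\dots,\theta_p)=(1,\rho)/\sigma$. It ranges over the open cone

$$\Theta=\{\theta:\ \theta_1,\dots,\theta_p>0,\ \gamma(\theta)>0\},\qquad \gamma(\theta)=\theta_0-\sum_{i\ge1}\theta_i .$$

The symmetric matrix $\mathbf S_i=\mathbf D^{-1/2}\mathbf C_i\mathbf D^{-1/2}$ is similar to $\mathbf W_i$, so its eigenvalues lie in $[-1,1]$. Hence the eigenvalues of

$$\mathbf A_\theta=\theta_0\mathbf I-\sum_{i\ge1}\theta_i\mathbf S_i$$

lie in $[\gamma(\theta),2\theta_0]$. Appendix I shows that the posterior of $\theta$ is $\pi\propto e^{-V}$, where

$$V(\theta)=\tfrac12\theta^T\mathbf Q\theta-\kappa\ln\theta_0-\ln\det\mathbf A_\theta .\tag{2}$$

Here $\mathbf Q$ is positive definite and $-(k+p+1)\le\kappa\le n$. Given $\theta$, the vector $\beta$ is Gaussian. By rescaling $\theta$, we assume that the largest eigenvalue of $\mathbf Q$ is 1.

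Our algorithm uses only the following structure, which Lemma 3.1 establishes for (2).

**Definition 2.1:** Let $\Theta\subset\mathbb R^d$ be an open convex polyhedron. A function $V:\Theta\to\mathbb R$ is a *convex mixture* if

$$e^{V(\theta)}=\int e^{V_\omega(\theta)}\,\mu(d\omega)$$

for a measure $\mu$ and a measurable family of convex functions $V_\omega:\Theta\to\mathbb R$. A *simulation at* $\theta$ draws $\omega$ from the probability measure $e^{V_\omega(\theta)-V(\theta)}\mu(d\omega)$.

An algorithm may evaluate the simulated functions $V_\omega$ and their subgradients. It never evaluates $V$. By Hölder's inequality, $V$ is convex. We write $V^*=\inf V$ and $K_\varepsilon=\{V\le V^*+\varepsilon\}$.

**Lemma 2.1:** Let $\omega_1,\dots,\omega_T$ be independent simulations at $\theta$, and let

$$\Delta_\theta(\eta)=\frac1T\sum_{j=1}^T\big(V_{\omega_j}(\eta)-V_{\omega_j}(\theta)\big).\tag{3}$$

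For each fixed $\eta\in\Theta$ and $t>0$,

$$\Pr[\Delta_\theta(\eta)\ge V(\eta)-V(\theta)+t]\le e^{-Tt}.$$

*Proof:* By Definition 2.1, $\mathbb E\,e^{V_\omega(\eta)-V_\omega(\theta)}=e^{V(\eta)-V(\theta)}$. Apply Markov's inequality to $e^{T\Delta_\theta(\eta)}$. ■

## III. Proposed Approach

### A. LODESTAR Algorithm

Step (i) estimates the location and shape of $\pi$. Step (ii) uses this estimate to build random maps that preserve $\pi$. A poor estimate can delay the output but cannot bias it.

A *frame* is an invertible affine map $\varphi$ of $\mathbb R^d$. While a frame is in use, we identify $u$ with $\varphi(u)$ and measure norms in the coordinates $u$. Let $\mathcal E=\{\pm e_1,\dots,\pm e_d\}$. Its convex hull is $\{\|u\|\le1\}$.

**Step (i): Finding a frame.** The inputs are $\varepsilon\in(0,1]$, $\delta\in(0,\frac12]$, and radii $r,R$. The set $K_\varepsilon$ must contain a ball of radius $r$ and lie in $\{|\theta|\le R\}$. Put

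$$\lambda=2+\ln(R/r),\qquad t_{\max}=\lceil C_d\lambda\rceil,\qquad T=\left\lceil \varepsilon^{-1}\ln\frac{2d(d+1)t_{\max}}{\delta}\right\rceil,$$

where the constant $C_d$ is fixed in Lemma 4.4.

The *ellipsoid* of a frame is $\{|u|\le4d\}$. Initially it is the ball $\{|\theta|\le R\}$. For $g\ne0$, the set $\{|u|\le4d,\ g\cdot u\le2|g|\}$ lies in an explicit ellipsoid whose volume is smaller by a factor depending only on $d$ [7, §3.3]. To *cut along* $g$ means to pass to a frame for that ellipsoid.

Repeat the following round at most $t_{\max}$ times, and return the last frame.

1. If some $w\in2\mathcal E$ is outside $\Theta$, choose $g\ne0$ with $g\cdot(u-w)\le0$ on $\Theta$. Cut along $g$ and end the round.
2. For each $e\in\mathcal E$, form $\Delta_e$ from $T$ fresh simulations at $e$.
3. If $\Delta_e(w)>3\varepsilon$ for some $e\in\mathcal E$ and $w\in2\mathcal E$, cut along a subgradient of $\Delta_e$ at $w$. Otherwise stop.

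The subgradient is nonzero because $\Delta_e(e)=0$. To allow iterative solvers, we may replace $\Delta_e$ by any convex function on $\Theta$ that vanishes at $e$ and is within $\varepsilon$ of (3) inside the current ellipsoid.

**Step (ii): Building a block.** Let $s=801d^5$, and let $q(u)\propto e^{-\|u\|/(2s)}$ be a density on $\mathbb R^d$.

A *move* is the following random map of $\Theta$. Draw a proposal $z\sim q$. If $z\notin\Theta$, the map is the identity. Otherwise simulate $\omega$ at $z$ and draw a standard exponential variable $E$. The map sends $u$ to $z$ if

$$V_\omega(z)-V_\omega(u)+\frac{\|u\|-\|z\|}{2s}\le E,\tag{4}$$

and fixes $u$ otherwise. The same triple $(z,\omega,E)$ is used for all $u$.

When $z\in\Theta$ and $\mathcal E\subset\Theta$, the *height* of the move is

$$h=\max_{e\in\mathcal E}V_\omega(e)-V_\omega(z).$$

We compute a number $\bar h\in[h,h+2]$.

A *block* consists of $J+1$ independent moves applied in order, where $J=J(d)$ is fixed in Lemma 4.5. Let $z_1,\dots,z_{J+1}$ be the proposals, and put $s'=\max(2s,\|z_1\|,\dots,\|z_J\|)$. Fix a finite $\frac14$-net of the sphere $\{\|u\|=s\}$ in the $\ell_1$ norm. A move *serves* a net point $x$ if $\|z-x\|\le\frac14$ and either $z\notin\Theta$ or $\bar h\le-1$.

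The block is *certified* if all of the following hold:

- (a) $\mathcal E\subset\Theta$.
- (b) Every net point is served by one of the first $J$ moves.
- (c) The last move has $\|z\|\le\frac12$, $\bar h\le24d^2$ and $E\ge72d^2s'$.

```
Input:  N, and radii r, R valid for ε = 1
Output: N independent draws from π
Steps:
1. Λ = N + ceil(λ ln λ);  i = 0
2. for j = 1, 2, ... until N draws have been output {
3.    if Λ divides j − 1, run Step (i) afresh with ε = 1, δ = 1/2
4.    generate and store a block F_j by Step (ii)
5.    if F_j is certified {
6.       θ = last proposal of F_j
7.       for l = j − 1 down to i + 1:  θ = F_l(θ)
8.       output θ;  i = j } }
```

*Fig. 1. The LODESTAR algorithm. Each stored block keeps its own frame.*

### B. Design Decisions

*1) The mixture for the SAR model:* A reciprocal determinant is a Gaussian integral, which suggests a mixture. When $\kappa<0$, however, the term $-\kappa\ln\theta_0$ is concave. We offset it by keeping a small principal minor explicit.

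Let $f=0$ if $\kappa\ge0$, and $f=2(k+p+1)$ otherwise. Let $\mathbf P_\theta$ be the leading $f\times f$ block of $\mathbf A_\theta$, and let $\mathbf G_\theta$ be its Schur complement. For a pair $\omega=(x_1,x_2)$ of vectors in $\mathbb R^{n-f}$, define

$$V_\omega(\theta)=\tfrac12\theta^T\mathbf Q\theta-\kappa\ln\theta_0-\ln\det\mathbf P_\theta-\tfrac12\sum_{j=1}^2x_j^T\mathbf G_\theta x_j.\tag{5}$$

**Lemma 3.1:** The function (2) is a convex mixture of the functions (5). A simulation at $\theta$ consists of the last $n-f$ coordinates of two independent $\mathcal N(0,\mathbf A_\theta^{-1})$ vectors.

*Proof:* Let $\mu$ be Lebesgue measure divided by $(2\pi)^{n-f}$. Then

$$\int \exp\Big(-\tfrac12\sum_jx_j^T\mathbf G_\theta x_j\Big)\,d\mu=\frac1{\det\mathbf G_\theta}.$$

Since $\det\mathbf A_\theta=\det\mathbf P_\theta\det\mathbf G_\theta$, the mixture identity follows. The simulated vectors are independent Gaussians with covariance $\mathbf G_\theta^{-1}$, which is the trailing block of $\mathbf A_\theta^{-1}$.

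It remains to prove convexity. The form $x^T\mathbf G_\theta x$ is the minimum over $w\in\mathbb R^f$ of $(w,x)^T\mathbf A_\theta(w,x)$. As a minimum of linear functions of $\theta$, it is concave. This settles the case $\kappa\ge0$.

Suppose $\kappa<0$. Fix a direction $\dot\theta$ and put $\Gamma=\mathbf P^{-1/2}\dot{\mathbf P}\mathbf P^{-1/2}$. The second derivative of $-\kappa\ln\theta_0-\ln\det\mathbf P_\theta$ in this direction is

$$\kappa(\dot\theta_0/\theta_0)^2+\operatorname{tr}\Gamma^2 .$$

The $\mathbf S_i$ have zero diagonal, so $\operatorname{tr}(\Gamma\mathbf P)=\operatorname{tr}\dot{\mathbf P}=f\dot\theta_0$. The matrix $\mathbf P-\theta_0\mathbf I$ has zero trace and spectral norm at most $\theta_0$, so $\operatorname{tr}\mathbf P^2\le2f\theta_0^2$. The Cauchy–Schwarz inequality now gives $\operatorname{tr}\Gamma^2\ge\frac f2(\dot\theta_0/\theta_0)^2$. Since $f/2\ge-\kappa$, the second derivative is nonnegative. ■

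*2) The search range:* Step (i) depends only logarithmically on $R/r$, so rough radii suffice.

**Lemma 3.2:** For (2) and $0<\varepsilon\le1$, we may take $R=3\sqrt{n\chi}$ and $r=c_p\varepsilon/\sqrt n$, where $c_p>0$ depends only on $p$.

*Proof:* Write $V=\frac12\theta^T\mathbf Q\theta+U$ and $\nu=n+\kappa\in[3n/4,2n]$. The function $U$ is convex, by the proof of Lemma 3.1 with $\mathbf Q=0$. It satisfies $U(t\theta)=U(\theta)-\nu\ln t$. Also $U\ge-\nu\ln\theta_0-n\ln2$, so $V^*$ is finite and $e^{-V}$ is integrable.

On a ray $\theta=tu$ with $u^T\mathbf Qu=1$, the function $V$ equals $t^2/2-\nu\ln t$ plus a constant. Its minimum is at $\sqrt\nu$ and its second derivative is at least 1. Every $\theta\in K_1$ therefore has

$$(\theta^T\mathbf Q\theta)^{1/2}\le\sqrt\nu+\sqrt2\le3\sqrt n,$$

which gives $R$.

Now take $\theta\in K_{\varepsilon/2}$ and $u\in\Theta$. The convex function $t\mapsto U(\theta+tu)$ tends to $-\infty$, so it is nonincreasing. If $|u|\le\varepsilon/(8\sqrt n)$, then

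$$V(\theta+u)\le V(\theta)+3\sqrt n\,|u|+\tfrac12|u|^2\le V^*+\varepsilon .$$

The set of such $u$ contains a ball of radius $c_p\varepsilon/\sqrt n$. ■

## IV. Analysis of the LODESTAR Algorithm

Up to and including Theorem 4.1, $V$ is any convex mixture with valid radii $r,R$, and $\pi\propto e^{-V}$.

### A. Is LODESTAR Exact?

We first show that moves preserve $\pi$, then that the certificate is sound. Exactness follows from these two facts.

**Lemma 4.1:** In any frame, a move applied to an independent draw from $\pi$ produces a draw from $\pi$.

*Proof:* Given $z$ and $\omega$, condition (4) holds with probability

$$\min\{1,\ e^{V_\omega(u)-V_\omega(z)}q(u)/q(z)\}.$$

The joint density of starting at $u$ and jumping to $z$ is therefore proportional to

$$e^{-V(u)-V(z)}\int\min\{q(z)e^{V_\omega(z)},\ q(u)e^{V_\omega(u)}\}\,\mu(d\omega).$$

This is symmetric in $u$ and $z$, so detailed balance holds. ■

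**Lemma 4.2:** In any frame, a certified block maps all of $\Theta$ to its last proposal.

*Proof:* First let $u\in\Theta$ have $\|u\|\ge2s$, and put $t=s/\|u\|\le\frac12$. Choose a net point within $\frac14$ of $tu$, and a move that serves it. The proposal $z$ of that move satisfies $\|z-tu\|\le\frac12$. Hence

$$z=tu+(1-t)v\quad\text{for some }v\text{ with }\|v\|\le1.$$

By (a) and convexity of $\Theta$, both $v$ and $z$ lie in $\Theta$. The move therefore has $h\le-1$, and so $V_\omega(v)\le V_\omega(z)-1$. Convexity gives

$$V_\omega(z)\le tV_\omega(u)+(1-t)(V_\omega(z)-1),$$

that is,

$$V_\omega(u)-V_\omega(z)\ge\frac{1-t}{t}\ge\frac{\|u\|}{2s}.$$

The left side of (4) is then nonpositive. Thus a trajectory that starts at $u$ jumps at least once during the first $J$ moves.

After these moves, every trajectory is either at a proposal or at a starting point of norm below $2s$. In both cases its norm is at most $s'$.

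Now consider the last move and a state $u\ne z$ with $\|u\|\le s'$. The point $z-(u-z)/(2\|u-z\|)$ has norm at most 1, so $V_\omega$ is at most $V_\omega(z)+24d^2$ there. Convexity along the line through $z$ and $u$ gives

$$V_\omega(z)-V_\omega(u)\le48d^2\|u-z\|\le24d^2(2s'+1).$$

The left side of (4) is at most $24d^2(2s'+1)+s'/(2s)\le72d^2s'\le E$. Hence $u$ jumps to $z$. ■

**Lemma 4.3:** If infinitely many blocks are certified almost surely, the outputs of Fig. 1 are independent and have law $\pi$.

*Proof:* We follow the backward argument of [21]. Imagine that the loop runs forever. Let $\mathcal F_j$ be generated by the first $j$ blocks, with their frames and certificates. Let $\xi\sim\pi$ be independent of everything else.

We claim that $F_{i+1}\circ\dots\circ F_j(\xi)$ has law $\pi$ given $\mathcal F_i$, and argue by downward induction on $i$. The case $i=j$ is trivial. If the claim holds for $i+1$, the argument of $F_{i+1}$ has law $\pi$ and is independent of $\mathcal F_{i+1}$. Condition on $\mathcal F_i$ and on the frame of $F_{i+1}$, and apply Lemma 4.1 to each move. This proves the claim for $i$.

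By Lemma 4.2, the composition stops changing once $j$ reaches a certified index greater than $i$. Call its final value $\xi_i$. Letting $j\to\infty$ shows that

$$\xi_i\text{ has law }\pi\text{ and is independent of }\mathcal F_i.\tag{6}$$

Let $\tau_1<\tau_2<\cdots$ be the certified indices, and let $\tau_0=0$. The $l$-th output is $\xi_{\tau_{l-1}}$. Here $\tau_{l-1}$ is a stopping time, and the earlier outputs are $\mathcal F_{\tau_{l-1}}$-measurable. The lemma follows from (6). ■

### B. How Expensive Is LODESTAR?

Call a frame *good* if $\mathcal E\subset\Theta$ and

$$\max_{e\in\mathcal E}V(e)\le V^*+18d^2,\qquad V(u)\ge V^*+\frac{\|u\|}{32d^3}-2\quad\text{for all }u\in\Theta.\tag{7}$$

**Lemma 4.4:** For a suitable $C_d$, with probability at least $1-\delta$, Step (i) returns a frame in which every $e\in\mathcal E$ lies in $\Theta$ and satisfies $V(e)\le V^*+18d^2\varepsilon$. If $\varepsilon=1$, the frame is good on the same event.

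*Proof:* Fix $v_0,\dots,v_d\in K_\varepsilon$ spanning a simplex whose volume is at least half the supremum over all such simplices. This volume is at least $r^d/(2\,d!)$. Barycentric coordinates are ratios of signed volumes, so those of any point of $K_\varepsilon$ are at most 2 in absolute value.

Apply Lemma 2.1 with $t=\varepsilon$, and take a union bound over rounds, points $e$ and vertices $v_i$. With probability at least $1-\delta$, whenever $v_i$ lies in the current ellipsoid, the computed function satisfies

$$\Delta_e(v_i)\le V(v_i)-V(e)+2\varepsilon\le V^*-V(e)+3\varepsilon\le3\varepsilon.\tag{8}$$

The term $2\varepsilon$ includes the permitted numerical error. We work on this event.

Each cut has $g\cdot v_i\le g\cdot w\le2|g|$. For the first kind of cut this holds because $v_i\in\Theta$. For the second it follows from (8) and the subgradient inequality. By induction, the simplex stays inside the ellipsoid. Comparing volumes, there are $O(\lambda)$ cuts. We choose $C_d$ so that $t_{\max}$ exceeds this number, and the procedure then stops in item 3.

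At that point $\Delta_e\le3\varepsilon$ on $\{\|u\|\le2\}$. We have $\|v_0-e\|\le4d^{3/2}+1\le5d^2$, so the point $e-(v_0-e)/(5d^2)$ lies in this set. Since $\Delta_e(e)=0$, convexity gives $\Delta_e(v_0)\ge-15d^2\varepsilon$. Together with (8), this yields $V(e)\le V^*+18d^2\varepsilon$.

Now let $\varepsilon=1$. The barycentric bound gives $\|u\|\le2(d+1)\cdot4d^{3/2}\le16d^3$ on $K_1$. For any $u\in\Theta$, put $a=\max(1,V(u)-V^*)$. If $0<\zeta<1$ and $v\in K_\zeta$, convexity puts $v+(1-\zeta)(u-v)/a$ in $K_1$. Hence $\|u-v\|\le32d^3a/(1-\zeta)$. Letting $\zeta\to0$ gives $\|u\|\le16d^3+32d^3a$, which implies the second inequality in (7). ■

**Lemma 4.5:** There are $J$ and $\alpha>0$, depending only on $d$, such that a block in a good frame is certified with probability at least $\alpha$.

*Proof:* Fix a proposal $z\in\Theta$. Apply Lemma 2.1 with $T=1$ and $t=\ln(4d)$ to the $2d$ points of $\mathcal E$. By (7), with probability at least $\frac12$,

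$$\bar h\le18d^2+2+\ln(4d)+2-\frac{\|z\|}{32d^3}\le24d^2-\frac{\|z\|}{32d^3}.\tag{9}$$

If $z$ is within $\frac14$ of a net point, then $\|z\|\ge800d^5$ and the right side of (9) is at most $-1$. So each move serves a given net point with probability bounded below in terms of $d$.

Choose $J$ so that (b) holds with probability at least $\frac34$. Then choose $s_0=s_0(d)$ so that $s'\le s_0$ with probability at least $\frac34$. Both events hold together with probability at least $\frac12$.

Independently, the last move has $\|z\|\le\frac12$, satisfies (9), and has $E\ge72d^2s_0$, with probability bounded below in terms of $d$. These events give (c). Condition (a) holds because the frame is good. ■

**Theorem 4.1 (Convex Mixture Sampling Theorem):** Fix $d$. Let $V$ be a convex mixture with known radii $r,R$ valid for $\varepsilon=1$, and let $\lambda=2+\ln(R/r)$. LODESTAR halts almost surely and returns $N$ independent draws from $\pi\propto e^{-V}$. The expected numbers of blocks and simulations are $O(N+\lambda\ln\lambda)$.

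*Proof:* Divide the run into epochs, each consisting of one call of Step (i) and $\Lambda$ blocks. The epochs are independent, and each uses $O(\Lambda)$ simulations.

By Lemma 4.4, the frame of an epoch is good with probability at least $\frac12$. In that case the number of certified blocks is at most $\Lambda$ and has mean at least $\alpha\Lambda$. It is therefore at least $\alpha\Lambda/2$ with probability at least $\alpha/2$.

Thus infinitely many blocks are certified almost surely, and Lemma 4.3 applies. Since $\Lambda\ge N$, it suffices to have $\lceil2/\alpha\rceil$ such epochs. The expected number of epochs is $O(1)$. ■

For the SAR model, a simulation is defined by two linear systems. An iterative solver never solves them exactly. However, every output is a proposal, and the maps use the solutions only through the comparisons (4). We can therefore refine the solutions until each comparison is settled. Below, $c$ is the absolute constant in the solver bound of [22].

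**Lemma 4.6:** For (2), LODESTAR can be run with every comparison (4) decided correctly. The expected time is $O(mL\ln^cn+k^3)$ per simulation in Step (i) and per block, including the use of the block in line 7. For Step (i) with general $\varepsilon$, replace $L$ by $\ln(n\chi/\varepsilon)$. The term $k^3$ is absent when $\kappa\ge0$.

The proof is in Appendix II.

**Theorem 4.2 (Exact SAR Sampling Theorem):** Under the constraints of Section I-B, $N$ independent draws from the exact posterior of $(\rho,\beta,\sigma)$ can be generated from $O(N+L\ln L)$ sparse linear systems in expectation. The expected time is

$$O\big(nk^2+(N+L\ln L)(mL\ln^cn+k^3)\big).$$

*Proof:* Lemmas 3.1 and 3.2 let us apply Theorem 4.1 with $d=p+1$ and $\lambda=O(L)$. Lemma 4.6 bounds the time. By Appendix I, the set-up costs $O(m+nk^2)$, and each draw of $\theta$ is completed to $(\rho,\beta,\sigma)$ in $O(1+k^2)$ time. ■

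Step (i) alone addresses the maximum likelihood problem of [2].

**Theorem 4.3:** Assume the constraints of Section I-B, without the priors. Let $\hat\rho$ be the maximum likelihood estimate over the closed simplex, and let $\chi$ be the condition number of the matrix (10). For $\varepsilon\in(0,1]$ and $\delta\in(0,\frac12]$, put $L_\varepsilon=\ln(n\chi/\varepsilon)$. In expected time

$$O\big(nk^2+\varepsilon^{-1}mL_\varepsilon^2\ln(L_\varepsilon/\delta)\ln^cn\big)$$

one can compute parameters $(\rho,\beta,\sigma)$ such that, with probability at least $1-\delta$, their log-likelihood is within $\varepsilon$ of the maximum and $|\rho-\hat\rho|\le\sqrt{8\chi\varepsilon/n}$.

*Proof:* After maximizing over $\beta$, the negative log-likelihood is (2) with $\kappa=0$, up to a constant. Run Step (i) with accuracy $\varepsilon/(18d^2)$. Return $\theta=\varphi(e_1)$ and the least-squares value of $\beta$. Lemmas 3.2, 4.4 and 4.6 give the time and the likelihood guarantee.

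Let $\hat\theta$ minimize $V$ on the closure of $\Theta$. The Hessian of $V$ dominates $\mathbf Q$, so $|\theta-\hat\theta|\le\sqrt{2\chi\varepsilon}$. Minimizing along the ray through $\hat\theta$ gives $\hat\theta^T\mathbf Q\hat\theta=n$, and hence $\hat\theta_0\ge\sqrt{n/2}$. Finally,

$$\hat\theta_0(\rho_i-\hat\rho_i)=(\theta_i-\hat\theta_i)-\rho_i(\theta_0-\hat\theta_0),$$

so $|\rho-\hat\rho|\le\sqrt2\,|\theta-\hat\theta|/\hat\theta_0\le\sqrt{8\chi\varepsilon/n}$. ■

Theorem 4.1 also covers Markov random fields, such as the autologistic model for binary location data.

**Corollary 4.1:** Consider a model $\Pr_\theta(\omega)\propto e^{\theta\cdot t(\omega)}$ on a finite set, with $|t(\omega)|\le B$ and $B\ge16$. Let the prior be uniform on a fixed bounded open convex polytope $\Theta\subset\mathbb R^d$. For every observation $y$, one can generate $N$ independent exact posterior draws using an expected $O(N+\ln B\,\ln\ln B)$ exact simulations from the model. The constant depends only on $\Theta$.

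*Proof:* Take $V_\omega(\theta)=\theta\cdot(t(\omega)-t(y))$, with $\mu$ the counting measure. Then $e^{-V}$ is the likelihood, and a simulation is a draw from the model. The function $V$ is $2B$-Lipschitz. So $K_1$ contains a copy of $\Theta$ shrunk toward a point of $K_{1/2}$ by a factor of order $1/B$. Apply Theorem 4.1 with $\lambda=O(\ln B)$. ■

### C. How Does LODESTAR Compare with Related Approaches?

Table II takes $k$ and $p$ as fixed. The notation $\tilde O$ hides powers of $L$.

**Table II. Approaches to the SAR posterior**

| Approach | Cost | Result |
|---|---|---|
| Eigenvalues [18] | $O(n^3)$ | Exact density |
| Factorization with bandwidth $b$ [19], [2] | $O(nb^2)$ per value of $\rho$ | Exact density |
| Nested dissection, planar graphs [11] | $O(n^{3/2})$ per value of $\rho$ | Exact density |
| Monte Carlo traces [1] | $O(m)$ per probe and series term | Approximate density |
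| Auxiliary-variable chains [16], [6] | Linear solves at every step | Exact in the limit |
| LODESTAR, any undirected graph | $\tilde O(m)$ expected per draw | Exact independent draws |

The comparison is asymptotic. The certificate was chosen to keep the proof short, and the resulting $\alpha$ is far too small for practical use, even for $p=1$. Lemma 4.3 remains valid for any sharper test that certifies only constant maps.

## V. Conclusions and Future Work

For symmetric neighborhoods and standard priors, exact SAR inference does not require the large determinant. After a set-up of $O(L\ln L)$ linear systems, each exact posterior draw costs a constant expected number of further systems. This holds on every undirected graph, and the prior range of $\rho$ extends all the way to 1.

Some restriction on the prior is to be expected. With a prior on two values of $\rho$, one could adjust the two weights until both values are drawn about equally often. This would estimate a ratio of determinants.

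Three questions remain:

1. Can a sharper certificate give practical constants?
2. Can the dependence on $d$ in Theorem 4.1 be made polynomial?
3. Does Theorem 4.2 extend to asymmetric neighborhoods, where the Gaussian representation (5) is unavailable?

## Appendix I: Derivation of the Posterior

Let $\mathbf Z=[\mathbf y,-\mathbf W_1\mathbf y,\dots,-\mathbf W_p\mathbf y]$. Since $\sigma^{-n}\det(\mathbf I-\sum_i\rho_i\mathbf W_i)=\det\mathbf A_\theta$, the likelihood of (1) is proportional to

$$\det\mathbf A_\theta\,\exp\big(-\tfrac12|\mathbf Z\theta-\theta_0\mathbf X\beta|^2\big).$$

The change of variables gives $d\rho\,d\sigma=\theta_0^{-p-2}d\theta$.

*Diffuse prior.* Integrating over $\beta$ contributes $\theta_0^{-k}$, and the prior contributes $\theta_0$. We obtain (2) with $\kappa=-(k+p+1)$ and

$$\mathbf Q=\mathbf Z^T\big(\mathbf I-\mathbf X(\mathbf X^T\mathbf X)^{-1}\mathbf X^T\big)\mathbf Z.\tag{10}$$

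Maximizing the likelihood over $\beta$ gives the same $\mathbf Q$, with $\kappa=0$.

*Conjugate prior.* Let $\mathbf Z_0$ be $\mathbf Z$ with its first column replaced by $\mathbf y-\mathbf X\beta_0$. Given $\rho$ and $\sigma$, the vector $\mathbf Z_0\theta$ is $\mathcal N(0,\mathbf I+\mathbf X\Sigma_0\mathbf X^T)$. The prior density of $\sigma$ is proportional to $\theta_0^{2a_0+1}e^{-b_0\theta_0^2}$. We obtain (2) with $\kappa=2a_0-p-1$ and

$$\mathbf Q=\mathbf Z_0^T(\mathbf I+\mathbf X\Sigma_0\mathbf X^T)^{-1}\mathbf Z_0+\operatorname{diag}(2b_0,0,\dots,0).$$

In both cases the linear independence constraint makes $\mathbf Q$ positive definite. It is computed in $O(m+nk^2)$ time, using the Woodbury identity in the second case. Given $\theta$, the vector $\beta$ is Gaussian. Its mean is affine in $\rho$, and its covariance is $\sigma^2$ times a fixed matrix, which we factor once.

## Appendix II: Proof of Lemma 4.6

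We use the following result of [22]. Let $\mathbf H$ be an $n\times n$ positive definite, symmetric, diagonally dominant matrix with $O(m)$ nonzero entries, and let $0<\zeta\le\frac12$. In expected time $O(m\ln^cn\,\ln(1/\zeta))$, a randomized algorithm returns, with probability at least $\frac12$, the solution of a system in $\mathbf H$ with relative error at most $\zeta$ in the $\mathbf H$-norm.

*Representing a simulation.* The matrix

$$\mathbf H=\mathbf D^{1/2}\mathbf A_\theta\mathbf D^{1/2}=\theta_0\mathbf D-\sum_{i\ge1}\theta_i\mathbf C_i$$

has nonpositive off-diagonal entries and positive row sums. Hence $\mathbf H=\mathbf B\mathbf B^T$, where $\mathbf B$ has a column $\sqrt{-H_{jl}}\,(e_j-e_l)$ for each edge and a column $(\sum_lH_{jl})^{1/2}e_j$ for each site. For a standard normal vector $g$, put

$$x=\mathbf D^{1/2}\mathbf H^{-1}\mathbf Bg.$$

Then $x\sim\mathcal N(0,\mathbf A_\theta^{-1})$ and $x^T\mathbf A_\theta x\le|g|^2$. We store a simulation as two such vectors $g_1,g_2$, which determine $\omega$ exactly.

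*Verified accuracy.* An approximation $\tilde x_j$ has error at most

$$a_j=|\mathbf A_\theta\tilde x_j-\mathbf D^{-1/2}\mathbf Bg_j|/\gamma(\theta).$$

Let $\tilde\omega$ consist of the last $n-f$ coordinates of $\tilde x_1,\tilde x_2$. For $\eta\in\Theta$ we have $0\preceq\mathbf G_\eta\preceq2\eta_0\mathbf I$, so

$$|V_{\tilde\omega}(\eta)-V_\omega(\eta)|\le|\eta|\sum_{j=1}^2a_j(2|\tilde x_j|+a_j).\tag{11}$$

The right side is computable. A successful solve gives

$$a_j\le\frac{\sqrt{2\theta_0}\,\zeta|g_j|}{\gamma(\theta)},\qquad|\tilde x_j|\le\frac{2|g_j|}{\sqrt{\gamma(\theta)}}.$$

To make (11) at most $2^{-t}$ for all $|\eta|\le R'$, it is therefore enough to take $\ln(1/\zeta)=O(t+\ell)$, where

$$\ell=\ln\big(2+R'+|\theta|+1/\gamma(\theta)+|g_1|+|g_2|\big).$$

We repeat the solver until (11) confirms this accuracy. The expected time is $O(m(t+\ell)\ln^cn)$. The function $V_{\tilde\omega}$ is itself convex by Lemma 3.1. Its value and gradient cost $O(m+f^3)$ to compute.

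*Step (i).* Each cut composes the frame with an affine map whose shift, norm and inverse norm are bounded in terms of $d$. There are $O(L)$ cuts, so these three quantities are at most $e^{O(L)}$ for every frame, good or not.

Simulations at $\mathcal E$ take place only when $2\mathcal E\subset\Theta$. Each simulation point then has a ball of radius $e^{-O(L)}$ around it inside $\Theta$, so $\gamma\ge e^{-O(L)}$ there. Taking $R'=e^{O(L)}$ to cover the ellipsoid gives $\mathbb E\ell=O(L)$. Accuracy $\varepsilon/2$ in (11) meets the tolerance allowed for $\Delta_e$. For general $\varepsilon$, the same argument applies with $\ln(n\chi/\varepsilon)$ in place of $L$.

*Heights.* Under $q$, the coordinates of $z$ are independent Laplace variables. The affine function $\gamma(\varphi(z))$ has a coefficient of size at least $e^{-O(L)}$, so its density is at most $e^{O(L)}$. Also $|\varphi(z)|\le e^{O(L)}(1+\|z\|)$. Setting $\ell=0$ for proposals outside $\Theta$, we again have $\mathbb E\ell=O(L)$. Constant accuracy suffices to compute $\bar h$.

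*Line 7.* Block $j$ is applied at most once, to the state $\xi_j$ of (6). Whether block $j$ is generated is determined by $\mathcal F_{j-1}$. We bound the cost by charging every generated block for an application to $\xi_j$, whether or not it is certified.

Condition on $\mathcal F_{j-1}$ and the frame. By (6) and Lemma 4.1, the state $\eta$ entering each move has law $\pi$ and is independent of that move's $(z,\omega,E)$. By homogeneity, $\eta^T\mathbf Q\eta$ is chi-squared with $n+\kappa+d$ degrees of freedom. Thus $\mathbb E|\eta|^2=O(n\chi)$, and $\mathbb E\ell=O(L)$ when $R'$ is the larger of $|\eta|$ and $|\varphi(z)|$.

To decide (4), we use accuracies $2^{-t}$ for $t=1,2,4,\dots$ until the answer is certain. The variable $E$ has density at most 1 and is independent of $\ell$ and of the left side of (4). Given these two quantities, the comparison remains undecided at accuracy $2^{-t}$ with probability $O(2^{-t})$. Summing over $t$ gives expected time $O(mL\ln^cn+f^3)$ per move. A block has $O(1)$ moves, which completes the proof. ■
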